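# TARGET INFERENCE AFTER INITIALIZATION TRANSFER IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonconvex fit to target data is often started at an estimate from a related source. Confidence regions for such fits have been justified when the number $p$ of parameters is fixed. We let $p$ vary freely with the target sample size $n$. For noisy Gaussian phase retrieval with three noise moments, the existing checked gradient fit keeps nominal coverage for $p=o(n^{2/3})$, and we compute its coverage error at this boundary. We then give a checked one-step procedure whose limiting coverage is at least nominal for every $p$ and every source, assuming only finite noise variance. For all $p=o(n)$, it has the fixed-dimensional normal approximation, uniformly over convex sets. A consistent source start gives a normal approximation with no condition on $p$. A lower bound shows that fixed-dimensional accuracy requires one of these two conditions. When $p/n$ stays above two, a source with constant alignment lowers the minimax error for a coordinate from $n^{-1/4}$ to $n^{-1/2}$.

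## 1 INTRODUCTION

The solution returned by a nonconvex fitting algorithm can depend on where the algorithm starts. Initialization transfer takes the start from a source study and then fits target data alone. It is most attractive when the target sample is not much larger than the number of parameters. We ask whether target confidence regions remain valid in this setting, and whether the source can improve on every target-only method.

The closest work is Anonymous (2026), cited below as IT. In fixed dimension, its Theorem 1 and Corollary 1 show that a start in a region of positive curvature leads to the limiting distribution of the target local solution. Its Theorem 4 shows that, in phase retrieval, a check and a restart give nominal coverage for any source. These proofs use uniform convergence of the sample Hessian on a fixed ball, which IT shows to be false when $p^2/n\to\infty$. For noiseless phase retrieval, recovery is known at nearly linear sample sizes (Sun, Qu and Wright, 2018; Ma et al., 2020; Cai et al., 2023), although local convexity can fail (Liu, Wang and Wu, 2024). Yao (2022) constructs intervals under sparsity. Jones-McCormick, Jagannath and Sen (2025) prove benefits of transfer for online stochastic gradient descent, and Meng and Li (2026) bound the length of honest intervals with heterogeneous sources.

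The ratio $p^{3/2}/n$ governs the chi-square approximation for likelihood ratios in several classical models (Portnoy, 1988; He et al., 2021) and in logistic regression (Chardon, Pathak and Zhivotovskiy, 2026). Lin et al. (2024) reach the same order, up to logarithms, for jackknifed scalar functionals under exponential tails. Gaussian designs permit more, through the identity of Brillinger (1982) and Li and Duan (1989) and through rotation invariance (Zhao, Sur and Candès, 2022). Eftekhari, Banerjee and Ritov (2021) correct an independent pilot estimate one coordinate at a time, and Chen, Liu and Mukherjee (2024) invert moment equations when $p$ is proportional to $n$. The former need a response correlated with the index and the latter a monotone link, so neither covers phase retrieval. Our one-step procedure combines these Gaussian devices with the one-step principle of Le Cam (1956).

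We obtain three improvements. First, we extend Theorem 4 of IT to growing dimension without changing its procedure. With $q\in[2,3]$ noise moments, coverage is nominal if $p=O(n^{2-4/q})$ and $p=o(n^{2/3})$. The earlier theorem is the case $q=2$. Neither growth condition can be relaxed.

Second, a one-step refinement removes the dimension condition. Under the model assumptions of Theorem 4 of IT, it has at least nominal limiting coverage for every $p$ and every source. It has the earlier limiting covariance for all $p=o(n)$. The normal approximation holds jointly for all coordinates, and its directional part applies to general smooth single-index losses.

Third, we prove lower bounds for all estimators. The fixed-dimensional variance cannot be attained unless $p=o(n)$ or the source is consistent. We also find the minimax rate for a coordinate as a function of source alignment. This separates transfer from all target-only methods in the dense model, for which IT establishes no gain in sample size.

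Sections 2 and 3 treat general losses, and Section 4 treats phase retrieval. All proofs are in the Supplementary Materials.

## 2 Source Starts and One-Step Refinement

The target observations are independent copies of $(X,Y)$, where

$$X\sim\mathsf N(0,I_p),\qquad t=X^\top\theta,\qquad Y=f(t,\varepsilon),\qquad \|\theta\|=1,$$

and $\varepsilon$ is independent of $X$. The function $f$ and the law of $\varepsilon$ are fixed. The dimension $p\ge2$, the signal $\theta$ and the source may change with the sample size.

We write $\mathbb E_N$ for an average over $N$ observations and $\|\cdot\|$ for Euclidean and operator norms. For a unit vector $u$, let $P_u=I-uu^\top$. Let $d_\pm(u,v)=\min(\|u-v\|,\|u+v\|)$, let $\Phi$ be the standard normal distribution function, and let $z_{1-\beta}$ and $\chi^2_{p,1-\beta}$ be normal and chi-square quantiles.

Let $\ell(z,y)$ be a possibly nonconvex loss, with first and second derivatives $\psi$ and $\psi'$ in $z$. Take a unit start $u$ and $N$ target observations independent of it. With $z=X^\top u$, and with $\psi,\psi'$ evaluated at $(z,Y)$, define

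$$\widehat\lambda=\mathbb E_N(\psi'-z\psi),\qquad \widehat\sigma^2=\mathbb E_N\psi^2,\qquad u^+=u-\widehat\lambda^{-1}P_u\,\mathbb E_N(\psi X).\tag{1}$$

This is one projected target gradient step with an estimated step size. It estimates $\bar\theta=\theta/(u^\top\theta)$, which determines the signal direction.

For a random vector $W$ in a Euclidean space, let $D(W)$ be the supremum over convex Borel sets $A$ of $|\mathbb P(W\in A)-\mathbb P(Z\in A)|$, where $Z$ is standard normal in that space. The probability is conditional on the data used to construct $u$.

## 3 Local Equivalence in Any Dimension

Condition 1 requires stationarity and positive curvature only at the signal.

**Condition 1 (Smooth single-index loss).** *The function $\psi'$ is continuous in $z$. For some $k\ge0$ and some function $K$ with $\mathbb E\{K(Y)^2(1+|t|)^{2k}\}<\infty$, we have $|\psi(z,y)|+|\psi'(z,y)|\le K(y)(1+|z|)^k$. Moreover,*

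$$\mathbb E\{t\psi(t,Y)\}=0,\qquad \lambda=\mathbb E\psi'(t,Y)>0,\qquad \sigma^2=\mathbb E\psi(t,Y)^2>0.$$

In fixed dimension, the sandwich covariance of the target local solution equals $(\sigma/\lambda)^2$ times the identity on $\theta^\perp$. Theorem 1 obtains this covariance for any $p$.

**Theorem 1.** *Assume Condition 1, $N\to\infty$, and $u^\top\theta\to1$ in probability. For every sequence $p$, we have $\widehat\lambda\to\lambda$, $\widehat\sigma\to\sigma$, and*

$$D\{\sqrt N\,\widehat\lambda\,\widehat\sigma^{-1}(u^+-\bar\theta)\}\to0$$

*in probability, where $D$ is computed in $u^\perp$.*

Theorem 1 needs no convergence rate for the start. A Taylor argument would leave a bias of order $\|u-\theta\|^2$. The step size in (1) instead makes the estimating equation for $\bar\theta$ exactly unbiased.

## 4 Phase Retrieval

We now adopt the model of Theorem 4 of IT:

$$Y=t^2+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad 0<\nu^2=\mathbb E\varepsilon^2<\infty.$$

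The criterion is $F_n(u)=\mathbb E_n\{(X^\top u)^2-Y\}^2/4$. Thus $\psi=(z^2-Y)z$, and Condition 1 holds with $\lambda=2$ and $\sigma=\nu$. The population Hessian and the fixed-dimensional covariance are

$$H=2I_p+4\theta\theta^\top,\qquad V=\frac{\nu^2}{2}H^{-1}=\frac{\nu^2}{4}\Big(P_\theta+\frac13\theta\theta^\top\Big).$$

For fixed $0<\beta<1$, we use regions of the form

$$\mathcal C(\widehat u,\widehat V,m)=\Big\{v: m\min_{s=\pm1}\|\widehat V^{-1/2}(\widehat u-sv)\|^2\le\chi^2_{p,1-\beta}\Big\}.$$

### 4.1 Coverage of the checked gradient fit

The procedure of IT runs gradient descent on $F_n$ with step $1/8$ from each start in a finite list. A run stops when the gradient norm is at most $\iota_n=\{n\log(n+1)\}^{-1}$, or after $\lceil64\log(n+1)+\log^2(n+1)\rceil$ steps. Its output $u$ is accepted if

$$\|u\|\le2,\qquad\|\nabla F_n(u)\|\le\iota_n,\qquad\nabla^2F_n(u)\succeq I_p/2.\tag{2}$$

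If no output is accepted, the procedure restarts at $\{\max(\mathbb E_nY,0)\}^{1/2}$ times a unit leading eigenvector of $\mathbb E_n(YXX^\top)$.

Let $\widehat u$ be any accepted fit and $\widetilde u$ its sign closest to $\theta$. The reported region is $\mathcal C_0=\mathcal C(\widehat u,\widehat\nu^2\widehat H^{-1}/2,n)$, where $\widehat\nu^2=4F_n(\widehat u)$ and $\widehat H=2I_p+4\widehat u\widehat u^\top$. It is $\mathbb R^p$ if no fit is accepted or $\widehat\nu=0$. Theorem 2 gives its limiting coverage.

**Theorem 2.** *Let $2\le q\le3$, $\mathbb E|\varepsilon|^q<\infty$, $p=O(n^{2-4/q})$, and $p^{3/2}/n\to\gamma$. For every finite measurable list of starts, a fit is accepted with probability tending to one, and*

$$\|\widetilde u-\theta+H^{-1}\nabla F_n(\theta)\|=o_{\mathbb P}(\sqrt{p/n}).$$

*If $\gamma=0$, then $\mathbb P(\theta\in\mathcal C_0)\to1-\beta$. If $\gamma>0$, which forces $q=3$, then*

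$$\mathbb P(\theta\in\mathcal C_0)\to\Phi\Big(z_{1-\beta}-\frac{\gamma\kappa}{\sqrt2}\Big),\qquad \kappa=4+\frac{25}{48}\nu^2+\frac{\mathbb E\varepsilon^3}{\nu^2}.$$

Theorem 2 allows the starts and the choice among accepted fits to depend on the target data. For symmetric noise and $\gamma=1$, a nominal 95% region has limiting coverage below 12%. Proposition 1 shows that the other growth condition is also sharp.

**Proposition 1.** *Let $2\le q<3$, $p/n^{2-4/q}\to\infty$, and $p=o(n^{2/3})$. There is a symmetric noise law with $\mathbb E|\varepsilon|^q<\infty$ for which $\mathbb P(\theta\in\mathcal C_0)\to1/2$ along a subsequence.*

Under finite variance alone, this region can therefore fail however slowly $p$ grows. A different construction is needed.

### 4.2 Target inference without a dimension condition

Let $u_{\mathsf S}$ be any unit source estimate independent of the target sample. If there are several candidates, one may choose among them with $o(n)$ target observations that are then set aside. Our procedure has three stages.

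1. **Check.** On the first $m=\lceil\sqrt n\rceil$ observations, compute $\widehat\omega^2=1-\mathbb E_m[Y\{(X^\top u_{\mathsf S})^2-1\}]/2$.
2. **Restart.** If $p/n<\min(\widehat\omega^2,1/4)$, let $u$ be a unit leading eigenvector of $\sum_i\arctan(Y_i)X_iX_i^\top$, summed over the next $\lceil\sqrt{np}\rceil$ observations. Otherwise put $u=u_{\mathsf S}$.
3. **Refine.** Compute (1) from the $N$ remaining observations.

To restore the scale, we estimate $|u^\top\theta|$ from the same $N$ observations. With $e=Y-z^2$, define two versions:

$$\widehat c_1^{\,2}=\frac{3+\mathbb E_N(ez^2)}{2+\|u^+\|^2-(p-1)\widehat\sigma^2/(N\widehat\lambda^2)},\qquad \widehat c_2^{\,2}=1+\frac12\mathbb E_N\{e(z^2-1)\}.$$

For $\varrho_1=1/3$ and $\varrho_2=1/2$, put

$$\widehat\theta_j=\widehat c_ju^+,\qquad \widehat V_j=(\widehat c_j\widehat\sigma/\widehat\lambda)^2(P_u+\varrho_juu^\top),\qquad \mathcal C_j=\mathcal C(\widehat\theta_j,\widehat V_j,N).$$

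If $\widehat c_j^{\,2}<1/4$, $\widehat\lambda\le0$, $\widehat\sigma=0$, or a quantity is undefined, we set $\widehat\theta_j=0$, $\widehat V_j=I_p$ and $\mathcal C_j=\mathbb R^p$. Let $s$ be the sign of $u^\top\theta$, and let $W_j=\sqrt N\,\widehat V_j^{-1/2}(\widehat\theta_j-s\theta)$. Theorem 3 is our main guarantee.

**Theorem 3.** *Assume the phase retrieval model, with no further moment condition.*

*(a) If $p=o(n)$, then for every source, $\mathbb P(\theta\in\mathcal C_1)\to1-\beta$, and in probability*

$$N/n\to1,\qquad\|\widehat V_1-V\|\to0,\qquad D(W_1)\to0.$$

*(b) If $\min\{p/n,\ d_\pm(u_{\mathsf S},\theta)\}\to0$ in probability, the same conclusions hold for $j=2$, with $V+\nu^2\theta\theta^\top/24$ in place of $V$.*

*(c) For every sequence $p$ and every source, $\liminf_n\mathbb P(\theta\in\mathcal C_2)\ge1-\beta$.*

Part (a) extends the distribution and coverage conclusions of Theorem 4 of IT from fixed $p$ to all $p=o(n)$. Part (b) permits $p$ to exceed $n$ by any factor, and it changes the variance only along $\theta$.

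For such large $p$, the ellipsoid does not shrink, but the approximation over convex sets gives short intervals. Under (a) or (b), for any number $M$ of deterministic vectors $x$, the intervals

$$x^\top\widehat\theta_j\pm z_{1-\beta/(2M)}(x^\top\widehat V_jx/N)^{1/2}$$

cover all values $sx^\top\theta$ with limiting probability at least $1-\beta$. Indeed, this event says that $W_j$ lies in a polyhedron determined by $u$.

### 4.3 When the start limits target accuracy

To bound all uses of source data, we reveal the source signal $u_{\mathsf S}$ exactly. Let $\varepsilon\sim\mathsf N(0,\nu^2)$, and let $x$ be a unit vector orthogonal to $u_{\mathsf S}$. For an alignment $\rho\in[0,1)$, which may depend on $n$, and for $0<K\le\infty$, define

$$\mathcal R_K=\inf_{\widehat b}\ \sup_{\|\theta\|=1,\ u_{\mathsf S}^\top\theta=\rho}\mathbb E\min\{n(\widehat b-|x^\top\theta|)^2,K\}.$$

The infimum is over all estimators. The fixed-dimensional variance at $x^\top\theta=0$ is $x^\top Vx=\nu^2/4$. Theorem 4 determines when this benchmark can be reached.

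**Theorem 4.** *(a) If $\min(p/n,1-\rho)\to0$, then $\limsup\mathcal R_K\le\nu^2/4$ for every finite $K$. If $\liminf\min(p/n,1-\rho)>0$, then $\liminf\mathcal R_K>\nu^2/4$ for some finite $K$.*

*(b) If $\liminf p/n>2$ and $\rho\le1/2$, then*

$$\mathcal R_\infty\asymp\frac1{\rho^2+n^{-1/2}}.$$

Part (a) shows that the condition in Theorem 3(b) is necessary for any method. Taking $\rho=0$ in part (b) shows that every target-only estimator has worst-case error of order at least $n^{-1/4}$. Any fixed positive alignment gives order $n^{-1/2}$. The ratio two is the noiseless weak recovery threshold of Mondelli and Montanari (2019).

## 5 Discussion and Limitations

An accurate source start and a large target sample are substitutes: either one gives the fixed-dimensional accuracy for the signal direction. Without both, that accuracy is lost, although coverage can be kept.

Our results are asymptotic, and we report no numerical study. They use a standard Gaussian design and a unit signal, so they do not extend the supplementary result of IT for unknown covariance and scale. Theorem 1 concerns single-index losses, a narrower class than the fixed-dimensional theory of IT. Theorem 3 changes the estimator, and we do not determine the coverage of the original fit when $p^{3/2}/n\to\infty$.

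# SUPPLEMENTARY MATERIALS

Section A treats the one-step procedure, Section B the checked gradient fit, and Section C the minimax bounds. Auxiliary notation is local to each section. "With high probability" means with probability tending to one.

## A Proofs for One-Step Refinement

All but two coordinates of the standardized error are exactly normal. Lemma 1 handles the others.

**Lemma 1.** *Fix $k$. Let $g$ be standard normal in any dimension, let $W^0\Rightarrow\mathsf N(0,I_k)$ be independent of $g$, and let $W'-W^0\to0$ in probability. Then $D\{(W',g)\}\to0$.*

*Proof.* For a convex $B\subset\mathbb R^k$, let $B^{a}$ and $B^{-a}$ be its outer and inner parallel sets at distance $a$. Both are convex. We use two facts from Bhattacharya and Ranga Rao (1976, Sections 2–3). Weak convergence to $\mathsf N(0,I_k)$ is uniform over convex sets, and $B^a\setminus B^{-a}$ has normal probability at most $C_ka$.

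The section $A_g$ of a convex set $A$ is convex. Up to an error $\mathbb P(\|W'-W^0\|\ge a)$, the probability that $(W',g)\in A$ lies between $\mathbb P(W^0\in A_g^{-a})$ and $\mathbb P(W^0\in A_g^{a})$. Condition on $g$, apply the two facts, and let $a\downarrow0$. □

### A.1 Proof of Theorem 1

Up to rotation, the conditional laws depend on $u$ only through $c=u^\top\theta$. It therefore suffices to treat deterministic sequences. Write $\theta=cu+\omega w$, where $w\perp u$ is a unit vector and $\omega=\sqrt{1-c^2}$. Put $t'=-\omega z+cX^\top w$. Then $t'$ is standard normal and independent of $(t,Y)$, and $z=ct-\omega t'$.

Gaussian integration by parts in $t'$ gives $\mathbb E(\psi t')=-\omega\mathbb E\psi'$. Hence

$$\phi=\psi t'+\omega\psi'=c\,\psi X^\top w+\omega(\psi'-z\psi)$$

has mean zero. Since $\bar\theta=u+(\omega/c)w$,

$$\widehat\lambda\,w^\top(u^+-\bar\theta)=-\mathbb E_N\phi/c.\tag{3}$$

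Let $G_i$ be the projection of $X_i$ on $\{u,w\}^\perp$. On this subspace, the standardized error equals

$$g=-\sum_i\psi_iG_i\Big/\Big(\sum_i\psi_i^2\Big)^{1/2}.$$

The $G_i$ are independent of all $(t_i,t_i',Y_i)$. Thus $g$ is standard normal and independent of these variables. If $\widehat\sigma=0$, we take $g$ to be an independent normal vector.

The law of $(t,t',Y)$ is fixed, $z\to t$, and $|z|\le|t|+|t'|$. By Condition 1 and dominated convergence, $\psi^2$ and $\psi'-z\psi$ converge in $L^1$ to their values at $z=t$, and $\phi\to\psi(t,Y)t'$ in $L^2$. Consequently $\widehat\sigma\to\sigma$, $\widehat\lambda\to\lambda$, and

$$\sqrt N\,\mathbb E_N\phi=\sqrt N\,\mathbb E_N\{\psi(t,Y)t'\}+o_{\mathbb P}(1)\Rightarrow\mathsf N(0,\sigma^2).$$

Equation (3) and Lemma 1 give the result. □

### A.2 Proof of Theorem 3

*Step 1: The checked start.* Under the assumption of (b), which includes (a), we show that $|u^\top\theta|\to1$ and $N/n\to1$ in probability. Gaussian fourth moments give $\widehat\omega^2=1-(u_{\mathsf S}^\top\theta)^2+O_{\mathbb P}(n^{-1/4})$. By passing to subsequences, assume that $p/n$ either stays away from zero or tends to zero.

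In the first case the source is consistent, and the restart probability tends to zero. In the second case, at most $o(n)$ observations are set aside, and a retained source satisfies $\widehat\omega^2\le p/n\to0$. For the restart,

$$\mathbb E\{\arctan(Y)XX^\top\}=\mathbb E(\arctan Y)I_p+\operatorname{Cov}(\arctan Y,t^2)\,\theta\theta^\top.$$

The covariance is a positive constant, because $\mathbb E(\arctan Y\mid t)$ is strictly increasing in $t^2$. Bernstein's inequality on a $1/4$-net bounds the operator error of the sample average by $O_{\mathbb P}\{(p/n)^{1/4}\}$. The leading eigenvector is therefore consistent.

*Step 2: The scale.* Condition on the first two stages, and replace $\theta$ by $s\theta$. We may treat deterministic sequences with $c\to1$ and $N/n\to1$. We have $\mathbb Ee=0$ and $\mathbb E(ez^2)=2c^2-2$. The $L^2$ argument of Section A.1 gives

$$\widehat c_2^{\,2}=c^2+\tfrac12\mathbb E_N\{\varepsilon(t^2-1)\}+o_{\mathbb P}(N^{-1/2}),$$

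$$3+\mathbb E_N(ez^2)=2c^2+1+\mathbb E_N(\varepsilon t^2)+o_{\mathbb P}(N^{-1/2}).$$

By (3),

$$\|u^+\|^2=1+\{\omega/c+O_{\mathbb P}(N^{-1/2})\}^2+\widehat\sigma^2\|g\|^2/(N\widehat\lambda^2).$$

The denominator of $\widehat c_1^{\,2}$ is therefore $2+c^{-2}+O_{\mathbb P}(\omega N^{-1/2}+\sqrt p/N)$. This error is $o_{\mathbb P}(N^{-1/2})$ when $p=o(n)$. In cases (a) and (b), respectively, we obtain

$$\widehat c_1-c=\tfrac16\mathbb E_N(\varepsilon t^2)+o_{\mathbb P}(N^{-1/2}),\qquad \widehat c_2-c=\tfrac14\mathbb E_N\{\varepsilon(t^2-1)\}+o_{\mathbb P}(N^{-1/2}).$$

The summands have variance $\varrho_j\nu^2/4$ and are uncorrelated with $\psi(t,Y)t'=-\varepsilon tt'$.

*Step 3: Parts (a) and (b).* Put $\widehat\tau=\widehat c_j\widehat\sigma/\widehat\lambda$. Then $\widehat\tau\to\nu/2$, which gives the limit of $\widehat V_j$. Because $\widehat\theta_j-\theta=\widehat c_j(u^+-\bar\theta)+(\widehat c_j-c)\bar\theta$, the components of $W_j$ along $u$, $w$ and $\{u,w\}^\perp$ are

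$$\frac{\sqrt N(\widehat c_j-c)}{\widehat\tau\sqrt{\varrho_j}},\qquad -\frac{\sqrt N\,\mathbb E_N\phi}{c\widehat\sigma}+\frac{\omega\sqrt N(\widehat c_j-c)}{c\widehat\tau},\qquad g.\tag{4}$$

Step 2, the bivariate central limit theorem and Lemma 1 give $D(W_j)\to0$. For the opposite sign of $\theta$, the component $g$ is unchanged and the first component diverges. With high probability, the minimum defining $\mathcal C_j$ is thus $\|W_j\|^2$. Coverage follows because balls are convex.

*Step 4: Part (c).* By (b), we may assume that $p/n$ stays away from zero, so $p\to\infty$. Always $N\ge n/2-\sqrt n-2$. It suffices to consider deterministic sequences with $c\to c_\infty\in[0,1]$, and we have $\widehat c_2^{\,2}=c^2+O_{\mathbb P}(N^{-1/2})$.

If $c_\infty=0$, the region is $\mathbb R^p$ with high probability. Otherwise $\widehat\lambda\to2c_\infty^2$, the limit of $\widehat\sigma^2$ is at least $\nu^2$, and $\phi$ is centered with bounded variance. The first two components in (4) are then $O_{\mathbb P}(1)$. Hence either the region is $\mathbb R^p$ or $\|W_2\|^2=\|g\|^2+O_{\mathbb P}(1)$. Since $p\to\infty$, the bounded term does not affect limiting coverage. □

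## B Proofs for the Checked Gradient Fit

Put $\eta=\sqrt{p/n}$, $\gamma_n=p^{3/2}/n$, and

$$G=P_\theta X,\qquad \xi=\varepsilon t,\qquad w=2t^2-\varepsilon,\qquad \zeta=(1+|\varepsilon|)(1+t^2).$$

Sections B.1–B.3 assume finite noise variance and

$$\gamma_n\,\mathbb E_n\zeta^3=O_{\mathbb P}(1),\qquad\eta^2\max_i\zeta_i=o_{\mathbb P}(1).\tag{5}$$

In particular, $\gamma_n=O(1)$. Define

$$b=\mathbb E_n(\xi X),\quad\Delta=\mathbb E_n(wXX^\top)-H,\quad T(h)=\mathbb E_n\{t(X^\top h)XX^\top\},\quad U(h)=\mathbb E_n\{(X^\top h)^2XX^\top\}.$$

With $R(h)=\{\Delta+3T(h)+U(h)\}h$, differentiation gives

$$\nabla F_n(\theta+h)=-b+Hh+R(h),\qquad\nabla^2F_n(\theta+h)=H+\Delta+6T(h)+3U(h).\tag{6}$$

### B.1 Design bounds

**Lemma 2.** *(i) With high probability, $\sup_{\|v\|=1}\mathbb E_n|X^\top v|^k\le C(1+p^{k/2}/n)$ for $k=2,3,4$.*

*(ii) If $f$ is a fixed function of $(t,\varepsilon)$ with $|f|\le2\zeta+|t|^3$, then*

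$$\|(\mathbb E_n-\mathbb E)(fXX^\top)\|=o_{\mathbb P}(1),\qquad\|\mathbb E_n(fG)\|=O_{\mathbb P}(\eta),\qquad\max_i|X_i^\top\mathbb E_n(fG)|=o_{\mathbb P}(1).$$

*(iii) If $\varphi$ is bounded and Lipschitz, then $\sup_{\|u\|\le2}|(\mathbb E_n-\mathbb E)\varphi(X^\top u,t)|=o_{\mathbb P}(1)$.*

*Proof.* (i) Chevet's inequality bounds the expected $\ell_2\to\ell_k$ norm of the design matrix by $C(n^{1/k}+\sqrt p)$ (Vershynin, 2018, Section 8.7). This norm is 1-Lipschitz in the entries, so Gaussian concentration gives the claim.

(ii) Condition on all $(t_i,\varepsilon_i)$. The vector $\mathbb E_n(fG)$ is centered normal with covariance $n^{-1}\mathbb E_n(f^2)P_\theta$, which gives its norm. The same bound holds for $\mathbb E_n(ftG)$. Bernstein's inequality for weighted chi-square sums, on a $1/4$-net, gives

$$\|\mathbb E_n\{f(GG^\top-P_\theta)\}\|=O_{\mathbb P}\{\eta(\mathbb E_nf^2)^{1/2}+\eta^2\max_i|f_i|\}=o_{\mathbb P}(1).$$

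The law of large numbers for $f$ and $ft^2$ handles the remaining blocks.

For the last claim, write $X_i^\top\mathbb E_n(fG)=f_i\|G_i\|^2/n+G_i^\top\sum_{j\ne i}f_jG_j/n$. We have $\max_i\|G_i\|^2=O_{\mathbb P}(p+\log n)$ and $\max_i|f_i|=O_{\mathbb P}(\sqrt n)$. With (5), these make the first term uniformly $o_{\mathbb P}(1)$. The second is normal given $G_i$. A union bound makes its maximum $O_{\mathbb P}[\{(p+\log n)\log n/n\}^{1/2}]$.

(iii) Apply Hoeffding's inequality on an $a$-net of size $(6/a)^p$, using $p=o(n)$. By (i), the discretization error is $O(a)$. Let $a\downarrow0$. □

We use the seminorm $|h|_*=\|U(h)\|^{1/2}$. It plays the role of the incoherence condition of Ma et al. (2020). By Lemma 2(i) and the Cauchy–Schwarz inequality, with high probability and for all $h$,

$$|h|_*\le C\max_i|X_i^\top h|,\qquad|h|_*\le C_*\|h\|/\eta,\qquad\|T(h)\|\le C\sqrt{\log n}\,\|h\|.\tag{7}$$

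The middle bound uses $\eta^2(1+p^2/n)=\eta^2+\gamma_n^2=O(1)$. Define the linear approximation

$$h_1=H^{-1}b=h_0+a_1\theta,\qquad h_0=\tfrac12\mathbb E_n(\xi G),\qquad a_1=\tfrac16\mathbb E_n(\xi t)=O_{\mathbb P}(n^{-1/2}).$$

By Lemma 2(ii), both $h_0$ and $h_1$ have norm $O_{\mathbb P}(\eta)$ and seminorm $o_{\mathbb P}(1)$.

### B.2 Accepted fits and the restart

Lemma 3 locates every accepted fit. Testing derivatives along $u$ and $\theta$ follows Sun, Qu and Wright (2018) and Cai et al. (2023).

**Lemma 3.** *There is a constant $r_0>0$ such that, with high probability, $F_n$ has a unique stationary point $\theta+\widehat h$ with $\|\widehat h\|\le r_0$, and every $u$ satisfying (2) has $d_\pm(u,\theta+\widehat h)\le\iota_n$. Moreover, $\|\widehat h-h_1\|=o_{\mathbb P}(\eta)$ and $|\widehat h|_*=o_{\mathbb P}(1)$.*

*Proof.* Let $u$ satisfy (2), and put $z=X^\top u$, $a=\|u\|^2$ and $m=u^\top\theta$. All errors below are uniform in $u$. Lemma 2(ii) shows that $\widehat M=\mathbb E_n(YXX^\top)$ and $\mathbb E_n(t^2XX^\top)$ both equal $I_p+2\theta\theta^\top+o_{\mathbb P}(1)$. Since $\nabla F_n(u)=\mathbb E_n(z^3X)-\widehat Mu$, the gradient along $u$ and $\theta$ and the curvature along $\theta$ give

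$$\mathbb E_nz^4=a+2m^2+o_{\mathbb P}(1),\qquad\mathbb E_n(z^3t)=3m+o_{\mathbb P}(1),\qquad3(a+2m^2)-3\ge\tfrac12-o_{\mathbb P}(1).$$

In particular, $\mathbb E_nz^4\le13$ with high probability. Clip $z$ and $t$ to $[-K,K]$. This can only decrease $\mathbb E_nz^4$. By Hölder's inequality, it changes $\mathbb E_n(z^3t)$ by at most

$$(\mathbb E_nz^4)^{3/4}(\mathbb E_nt^8)^{1/8}\{\mathbb E_n(z^4+t^4)/K^4\}^{1/8}\le CK^{-1/2}.$$

Apply Lemma 2(iii) and let $K\to\infty$. We obtain $\mathbb E_nz^4\ge3a^2-o_{\mathbb P}(1)$ and $\mathbb E_n(z^3t)=3am+o_{\mathbb P}(1)$. Up to vanishing errors, therefore,

$$3a^2\le a+2m^2,\qquad m(a-1)=0,\qquad a+2m^2\ge7/6.$$

The choice $m=0$ would require both $a\le1/3$ and $a\ge7/6$. On the compact set $m^2\le a\le4$, the only solutions are thus $a=m^2=1$. Hence $d_\pm(u,\theta)=o_{\mathbb P}(1)$.

We next prove local convexity. For real $y$, we have $6ty+3y^2\ge-6K|y|-3t^21\{|t|>K\}$. By (6), Lemma 2(i) with $k=3$, and Lemma 2(ii), for fixed $K\ge1$,

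$$\lambda_{\min}\{\nabla^2F_n(\theta+h)\}\ge2-3\mathbb E(t^41\{|t|>K\})-CK\|h\|-o_{\mathbb P}(1).$$

Choose $K$ and then $r_0$ so that this bound is at least one on $\|h\|\le r_0$ with high probability. Since $\|b\|=O_{\mathbb P}(\eta)$, the minimizer over this ball is interior and is its only stationary point. Strong convexity gives $\|h-\widehat h\|\le\|\nabla F_n(\theta+h)\|$ on the ball, which proves the claim about accepted fits.

At $h=h_1$, the gradient is $R(h_1)=o_{\mathbb P}(\eta)$. Thus $\|\widehat h-h_1\|=o_{\mathbb P}(\eta)$, and (7) gives the seminorm bound. □

By Lemma 3 and (7),

$$\|\Delta\|+\|T(h)\|+\|U(h)\|=o_{\mathbb P}(1)\quad\text{uniformly on the convex hull of }0,h_0,h_1,\widehat h.\tag{8}$$

An accepted fit satisfies $0\le F_n(\widehat u)-F_n(\theta+\widehat h)\le\iota_n^2$. Taylor expansion about the stationary point then gives

$$\widehat\nu^2=\mathbb E_n\varepsilon^2-2\widehat h^\top H\widehat h+o_{\mathbb P}(\eta^2).\tag{9}$$

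**Lemma 4.** *The spectral restart is accepted with high probability.*

*Proof.* Let $\widehat v$ be the leading eigenvector of $\widehat M$. Because the updates are odd, we may take $\widehat v^\top\theta\ge0$. Its eigenvalue is $\widehat\mu=3+o_{\mathbb P}(1)$, and

$$(\widehat\mu I_p-P_\theta\widehat MP_\theta)P_\theta\widehat v=(\widehat v^\top\theta)\,\mathbb E_n(YtG).$$

The matrix on the left is $2I+o_{\mathbb P}(1)$ on $\theta^\perp$. Also $\mathbb E_nY=1+O_{\mathbb P}(n^{-1/2})$. Hence the start is $\theta+h^{(0)}$, where $\|h^{(0)}-l^{(0)}\|=o_{\mathbb P}(\eta)$ and $l^{(0)}=\mathbb E_n(YtG)/2+O_{\mathbb P}(n^{-1/2})\theta$.

Define $l^{(j)}=h_1+(I_p-H/8)^j(l^{(0)}-h_1)$. Each $l^{(j)}$ is a convex combination of $h_0$ and $\mathbb E_n(YtG)/2$, plus $O_{\mathbb P}(n^{-1/2})\theta$. Thus $\sup_j\|l^{(j)}\|=O_{\mathbb P}(\eta)$ and $\sup_j|l^{(j)}|_*=o_{\mathbb P}(1)$. The gradient iterates $\theta+h^{(j)}$ satisfy

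$$\|h^{(j+1)}-l^{(j+1)}\|\le\tfrac34\|h^{(j)}-l^{(j)}\|+\tfrac18\|R(h^{(j)})\|.$$

Outside an event of arbitrarily small probability, a constant $K$ satisfies $\sup_j\|l^{(j)}\|\le(K-1)\eta$ and $\|\widehat h\|\le K\eta$. Choose $a\in(0,1)$ with $4KC_*^2a\le1$ and $12C_*^2a^2\le1/2$. Define the convex set

$$\mathcal K=\{h:\|h\|\le K\eta,\ |h|_*\le2C_*a\}.$$

With high probability, $\widehat h\in\mathcal K$, and throughout $\mathcal K$ we have $\|R(h)\|\le2a\eta$ and $I_p\preceq\nabla^2F_n(\theta+h)\preceq7I_p$. If $\|h^{(j)}-l^{(j)}\|\le a\eta$, then $h^{(j)}\in\mathcal K$ by (7), so the same bound holds at $j+1$.

All iterates therefore stay in $\mathcal K$ and approach $\widehat h$ at rate $7/8$. The gradient norm at step $j$ is at most $14K\eta(7/8)^j$, which falls below $\iota_n$ before the cap. The stopped iterate satisfies (2). □

### B.3 The Wald statistic

Let $Q_n=2n(\widetilde u-\theta)^\top\widehat H(\widetilde u-\theta)/\widehat\nu^2$ and $B_n=\mathbb E_n(w\xi^2)$. The statistic for the opposite sign has order $n$, so $Q_n$ determines coverage. Lemma 5 uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

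**Lemma 5.** *If $p\to\infty$, there is a vector $g\sim\mathsf N(0,I_{p-1})$ such that*

$$Q_n=\|g\|^2\,\frac{\mathbb E_n\xi^2}{\mathbb E_n\varepsilon^2}+\frac{p^2}{n}\Big(10+\frac{25}{48}\nu^2-\frac{B_n}{\nu^2}\Big)+o_{\mathbb P}(\sqrt p).$$

*Proof.* Put $\delta=\sqrt p/n=\eta^2p^{-1/2}$. Then $n^{-1}=o(\delta)$ and $\eta^4=O(\delta)$. From (5),

$$\eta^2\mathbb E_n\zeta^3=O_{\mathbb P}(p^{-1/2}),\qquad\eta^4\mathbb E_n\zeta^4=o_{\mathbb P}(p^{-1/2}).\tag{10}$$

Since $|B_n|\le2\mathbb E_n\zeta^3$, we also have $\eta^4B_n=O_{\mathbb P}(\delta)$.

*Step 1: Conditioning.* Let $\mathbf G$ have rows $G_i^\top$, and regard $\xi$ as a vector in $\mathbb R^n$. It is nonzero with high probability. Put $e=\xi/\|\xi\|$, $g=\mathbf G^\top e$ and $\bar g=g/\|g\|$. Given all $(t_i,\varepsilon_i)$ and $g$, we may represent

$$\mathbf G=eg^\top+P_eZ\bar g^\top+P_e\mathbf G',$$

where $Z\sim\mathsf N(0,I_n)$ and, independently, $\mathbf G'$ has independent standard normal rows in $\{\theta,\bar g\}^\perp$. Then $h_0=r\bar g$ and $y=\mathbf G\bar g=Z+\tau\xi$, where

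$$r=\frac{\|\xi\|\|g\|}{2n},\qquad\tau=\frac{\|g\|-e^\top Z}{\|\xi\|},\qquad \frac{r^2}{\eta^2}\xrightarrow{\mathbb P}\frac{\nu^2}4,\qquad \frac{r\tau}{\eta^2}\xrightarrow{\mathbb P}\frac12.$$

For $f\in\mathbb R^n$ determined by $(t,\varepsilon,g,Z)$,

$$\mathbb E_n(fX)=\mathbb E_n(ft)\,\theta+\mathbb E_n(fy)\,\bar g+\Pi(f),\qquad\Pi(f)=n^{-1}\mathbf G'^\top P_ef.\tag{11}$$

Conditionally, $\|\Pi(f)\|^2$ is distributed as $n^{-2}\|P_ef\|^2\chi^2_{p-2}$.

*Step 2: Moments at $h_0$.* By (10), $\mathbb E_n(y-Z)^4=o_{\mathbb P}(1)$. Thus $\mathbb E_ny^4\to3$ and $\mathbb E_n(t^2y^2)\to1$. Expanding $y$ gives

$$\mathbb E_n(wy^2)-2=\tau^2B_n+o_{\mathbb P}(p^{-1/2}),\qquad\mathbb E_n(ty^3)=O_{\mathbb P}(n^{-1/2}).\tag{12}$$

To verify (12), note that $wZ^2-2$, $tZ^3$ and $t\xi Z^2$ are centered with finite variance. Conditional normality bounds $\mathbb E_n(w\xi Z)$ and $\mathbb E_n(t\xi^2Z)$ by $O_{\mathbb P}\{(\mathbb E_n\zeta^4/n)^{1/2}\}=o_{\mathbb P}(\eta^{-2}n^{-1/2})$. Finally, $|\tau^3\mathbb E_n(t\xi^3)|\le|\tau|^3\mathbb E_n\zeta^3=O_{\mathbb P}(n^{-1/2})$.

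Apply (11) to $\Delta h_0=r\mathbb E_n(wyX)-2r\bar g$.

- The $\theta$ component is $r\mathbb E_n(wtZ)+r\tau\mathbb E_n(wt\xi)=-\eta^2\nu^2/2+o_{\mathbb P}(\sqrt\delta)$.
- The $\bar g$ component is $O_{\mathbb P}(n^{-1/2})$ by (10) and (12).
- The rest is $v+r\tau\Pi(w\xi)$, where $v=r\Pi(wZ)$. The second term has squared norm $O_{\mathbb P}(\eta^6\mathbb E_n\zeta^4)=o_{\mathbb P}(\delta)$.

Since $\mathbb E(w^2Z^2)=12+\nu^2$ and $\mathbb E(w\xi Z)=0$, the law of large numbers gives

$$\|v\|^2=\tfrac14\eta^4\nu^2(12+\nu^2)+o_{\mathbb P}(\delta).$$

For $T(h_0)h_0=r^2\mathbb E_n(ty^2X)$, the three components in (11) are $r^2\{1+o_{\mathbb P}(1)\}$, $O_{\mathbb P}(\eta^2n^{-1/2})$ and $O_{\mathbb P}(\eta^3\sqrt{\log n})$. By Lemma 2, $\|U(h_0)h_0\|\le C\max_i|ry_i|\,r^2(\mathbb E_ny^4)^{1/2}=o_{\mathbb P}(\eta^2)$. Up to errors $o_{\mathbb P}(\sqrt\delta)$, we have shown

$$\Delta h_0=-\tfrac12\eta^2\nu^2\theta+v,\qquad T(h_0)h_0=\tfrac14\eta^2\nu^2\theta,\qquad U(h_0)h_0=0.\tag{13}$$

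*Step 3: The quadratic form.* Let $d=\widehat h-h_1$. Stationarity and (8) give $Hd=-R(\widehat h)=-R(h_0)+o_{\mathbb P}(\|d\|+|a_1|)$. By (13),

$$d=-\tfrac1{24}\eta^2\nu^2\theta-\tfrac12v+o_{\mathbb P}(\sqrt\delta),\qquad d^\top Hd=\tfrac1{96}\eta^4\nu^4+\tfrac12\|v\|^2+o_{\mathbb P}(\delta).$$

Put $\Psi(h)=h^\top R(h)$. Equations (12) and (13) give

$$\Psi(h_0)=r^2\{\mathbb E_n(wy^2)-2\}+3r^3\mathbb E_n(ty^3)+r^4\mathbb E_ny^4=\tfrac14\eta^4B_n+\tfrac3{16}\eta^4\nu^4+o_{\mathbb P}(\delta),$$

$$\nabla\Psi(h_0)=\{2\Delta+9T(h_0)+4U(h_0)\}h_0=\tfrac54\eta^2\nu^2\theta+2v+o_{\mathbb P}(\sqrt\delta).$$

By (8), $\nabla^2\Psi=2\Delta+18T+12U$ is $o_{\mathbb P}(1)$ between $h_0$ and $\widehat h$. Hence

$$\Psi(\widehat h)=\tfrac14\eta^4B_n+\tfrac{13}{96}\eta^4\nu^4-\|v\|^2+o_{\mathbb P}(\delta).$$

The identity $\widehat h^\top H\widehat h=h_1^\top Hh_1-2\Psi(\widehat h)-d^\top Hd$ now yields

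$$\widehat h^\top H\widehat h=h_1^\top Hh_1+\eta^4\big(-\tfrac12B_n+\tfrac92\nu^2+\tfrac3{32}\nu^4\big)+o_{\mathbb P}(\delta).$$

By Lemma 3, replacing $\widehat h$ by $\widetilde u-\theta$ has a negligible effect. Replacing $H$ by $\widehat H$ adds

$$4\{(\theta^\top\widehat h+\|\widehat h\|^2)^2-(\theta^\top\widehat h)^2\}+o_{\mathbb P}(\delta)=\tfrac16\eta^4\nu^4+o_{\mathbb P}(\delta).$$

Finally, $2nh_1^\top Hh_1=\|g\|^2\mathbb E_n\xi^2+O_{\mathbb P}(1)$, and (9) gives $\widehat\nu^2=\mathbb E_n\varepsilon^2\{1-\eta^2+o_{\mathbb P}(\eta^2)\}$. Division proves the lemma. □

### B.4 Proof of Theorem 2

Since $\mathbb E\zeta^q<\infty$, we have $\max_i\zeta_i=o_{\mathbb P}(n^{1/q})$. Therefore

$$\eta^2\max_i\zeta_i=o_{\mathbb P}(n^{1-3/q}),\qquad\gamma_n\mathbb E_n\zeta^3\le\gamma_n(\max_i\zeta_i)^{3-q}\,\mathbb E_n\zeta^q=O_{\mathbb P}(n^{1-3/q}).$$

Thus (5) holds, and Lemmas 3 and 4 give acceptance and the expansion.

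For coverage, pass to a subsequence on which $p$ is constant or diverges. For constant $p$, the expansion, (9) and the central limit theorem give $Q_n\Rightarrow\chi_p^2$.

Suppose $p\to\infty$. The Marcinkiewicz–Zygmund law states that an average of centered independent copies with a finite moment of order $a\in[1,2)$ is $o(n^{1/a-1})$ almost surely. With $a=q/2$, it gives $\sqrt p\,\mathbb E_n(\xi^2-\varepsilon^2)\to0$. If $q<3$, then $\gamma_n\to0$ and $\gamma_nB_n\to0$ in probability. If $q=3$, then $B_n\to6\nu^2-\mathbb E\varepsilon^3$. Lemma 5 gives

$$(Q_n-p)/\sqrt{2p}\Rightarrow\mathsf N(\gamma\kappa/\sqrt2,\,1),$$

with mean zero when $\gamma=0$. The result follows from $(\chi^2_{p,1-\beta}-p)/\sqrt{2p}\to z_{1-\beta}$. □

### B.5 Proof of Proposition 1

Let $n_0=L_0=1$. For sample sizes $n_j$ with dimensions $p_j$, put $L_j=(n_j^2/p_j)^{1/4}$. Choose $n_j$ successively so large that $L_j>L_{j-1}$ and

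$$\frac{jL_j^q}{n_j}=j\Big(\frac{n_j^{2-4/q}}{p_j}\Big)^{q/4}\le2^{-j-1},\qquad\frac{jn_{j-1}}{n_j}\le2^{-j},\qquad\gamma_{n_j}^{1/2}L_{j-1}^2\le j^{-2}.$$

Let $\varepsilon$ be symmetric with $\mathbb P(|\varepsilon|=L_j)=j/n_j$ for $j\ge1$, and put the remaining mass on $\pm1$. Its $q$th moment is finite.

At $n=n_j$, some $|\varepsilon_i|$ exceeds $L_j$ with probability at most $2^{-j}$. Also,

$$\gamma_n\mathbb E(\zeta^31\{|\varepsilon|\le L_j\})\le C(\gamma_nL_{j-1}^3+j\gamma_n^{1/2})\to0.$$

Hence $\gamma_n\mathbb E_n\zeta^3=o_{\mathbb P}(1)$. Since $(\eta^2\max_i\zeta_i)^3\le\gamma_n^2\mathbb E_n\zeta^3$, condition (5) holds along this subsequence. Lemma 5 gives

$$\frac{Q_n-p}{\sqrt p}=\{\nu^{-2}+o_{\mathbb P}(1)\}\sqrt p\,\mathbb E_n\{\varepsilon^2(t^2-1)\}+O_{\mathbb P}(1).$$

In $\sqrt p\,\mathbb E_n\{\varepsilon^2(t^2-1)\}$, the levels below $L_j$ contribute $O_{\mathbb P}(\eta L_{j-1}^2)=o_{\mathbb P}(1)$. The level $L_j$ contributes $\sum_{i:|\varepsilon_i|=L_j}(t_i^2-1)$. The number of terms diverges in probability and is independent of the $t_i$. By the central limit theorem, the sum diverges in absolute value and is negative with limiting probability $1/2$. □

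## C Proofs for the Minimax Bounds

### C.1 Upper bounds in Theorem 4

For (a), use $\widehat b=|x^\top\widehat\theta_2|$. Its error is at most $|x^\top(\widehat\theta_2-s\theta)|=N^{-1/2}\widehat\tau|\widetilde x^\top W_2|$. Here $\widehat\tau\to\nu/2$ as in Section A.2, and $\widetilde x$ depends only on $(u,x)$ and has norm at most one. Theorem 3(b) applies along every sequence of signals in the parameter set. Bounded convergence gives the claim.

For (b), let $\vartheta=(u_{\mathsf S}^\top\theta,x^\top\theta)^\top$ and $Z=(u_{\mathsf S}^\top X,x^\top X)^\top$. The matrix $\widehat M=\mathbb E_n\{Y(ZZ^\top-I_2)\}/2$ has mean $\vartheta\vartheta^\top$. Its Frobenius error $\Delta$ satisfies $\mathbb E\Delta^2\le C/n$.

Let $\widehat\vartheta$ minimize $\|\widehat M-vv^\top\|_F$ over $v\in\mathbb R^2$, and put $d=d_\pm(\widehat\vartheta,\vartheta)$. Then

$$4\Delta^2\ge\|\widehat\vartheta\widehat\vartheta^\top-\vartheta\vartheta^\top\|_F^2\ge\tfrac12\|\widehat\vartheta-\vartheta\|^2\|\widehat\vartheta+\vartheta\|^2\ge\tfrac12d^2\max(d,\rho)^2.$$

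Thus $\mathbb Ed^2\le C\min\{(n\rho^2)^{-1},n^{-1/2}\}$, and $\widehat b=|\widehat\vartheta_2|$ attains the stated order.

### C.2 Information in a mixture of signals

Choose a unit vector $x'$ orthogonal to $u_{\mathsf S}$ and $x$. Let $w$ be uniform on the unit sphere of a $k$-dimensional subspace orthogonal to all three vectors. For $\varsigma,\omega>0$ with $\rho^2+\varsigma^2+\omega^2=1$, set

$$\theta=\mu(a)+\omega w,\qquad\mu(a)=\rho u_{\mathsf S}+\varsigma\{\cos(a/\varsigma)\,x'+\sin(a/\varsigma)\,x\}.$$

Let $J$ be the Fisher information for $a$ after $w$ is integrated out. By rotation invariance, $J$ does not depend on $a$.

The van Trees inequality bounds the Bayes squared error for a smooth function $b(a)$ below by $\{\mathbb Eb'(a)\}^2/(J+J_0)$. Here $J_0$ is the information of a smooth prior that vanishes at its endpoints (Gill and Levit, 1995). Take $b(a)=\varsigma\sin(a/\varsigma)$ and prior density $(2/L)\sin^2(\pi a/L)$ on $[0,L]$, where $L\le\varsigma$. Then $J_0=4\pi^2/L^2$. Clipping an estimator to $[0,L]$ does not increase its error and bounds that error by $L$. Hence, for $K\ge nL^2$,

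$$\mathcal R_K\ge\frac{n\cos^2(L/\varsigma)}{J+4\pi^2/L^2}.\tag{14}$$

Let $\mathbf G$ be the $n\times k$ design on the chosen subspace, and let $\mathcal D=\{\mathbf G,(X_i^\top\mu(a),Y_i)_{i\le n}\}$. The posterior of $w$ depends only on $\mathcal D$. Let $w'$ be a conditionally independent posterior draw. Put $S_i=2t_i\varepsilon_i/\nu^2$, $\bar S=\mathbb E(S\mid\mathcal D)$, and $I_0=\mathbb ES_i^2=4/\nu^2$.

**Lemma 6.** *We have $J=\mathbb E\|\bar S\|^2$ and*

$$\mathbb E\|\mathbf G^\top\bar S\|^2\le2k^2\omega^{-2}\,\mathbb E(w^\top w')+6nI_0.$$

*Proof.* The mixture score is $\sum_i\bar S_iX_i^\top\mu'(a)$. The unit vector $\mu'(a)$ is orthogonal to $\mu(a)$ and to the chosen subspace. The variables $X_i^\top\mu'(a)$ are therefore independent standard normals, independent of $\mathcal D$. This gives the formula for $J$.

For a smooth function $f$ on the sphere, integration by parts gives $\int P_w\nabla f\,dw=(k-1)\int wf\,dw$. Apply this to the likelihood, whose logarithmic gradient is $\omega\mathbf G^\top S$. We obtain

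$$\mathbf G^\top\bar S=\frac{k-1}{\omega}\mathbb E(w\mid\mathcal D)+\mathbb E\{w(\mathbf Gw)^\top S\mid\mathcal D\}.$$

We have $\mathbb E\|\mathbb E(w\mid\mathcal D)\|^2=\mathbb E(w^\top w')$. By Jensen's inequality, the last term has second moment at most $\mathbb E\{(\mathbf Gw)^\top S\}^2\le3nI_0$. □

We also use the following bounds (Davidson and Szarek, 2001, Theorem II.13). The norm of $\mathbf G$ exceeds $\sqrt n+\sqrt k+y$ with probability at most $e^{-y^2/2}$. For $k\ge n$, its smallest singular value is below $\sqrt k-\sqrt n-y$ with probability at most $e^{-y^2/2}$. When $y$ is a fixed multiple of $\sqrt n$, these events contribute $o(1)$ to the expectations below, by the Cauchy–Schwarz inequality and polynomial moment bounds.

### C.3 Lower bound in Theorem 4(a)

Take $\varsigma^2=\omega^2=(1-\rho^2)/2$, which stays away from zero. Let $k=\lfloor\epsilon n\rfloor$ for a constant $\epsilon\in(0,1)$ so small that $k\le p-3$ and $\epsilon\le\omega^2I_0/4$ for large $n$.

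The $S_i$ are centered and independent given the design and $w$. They are also independent of the design components orthogonal to $w$ in the chosen subspace. Thus $\mathbb E\|\mathbf G^\top S\|^2\ge n(k-1)I_0$. Orthogonality of conditional expectation and Lemma 6 give

$$9n\,\mathbb E\|S-\bar S\|^2+o(1)\ge\mathbb E\|\mathbf G^\top(S-\bar S)\|^2=\mathbb E\|\mathbf G^\top S\|^2-\mathbb E\|\mathbf G^\top\bar S\|^2\ge nI_0(k/2-7).$$

Consequently,

$$J=nI_0-\mathbb E\|S-\bar S\|^2\le nI_0\{1-\epsilon/18+o(1)\}.$$

With $L=\sqrt{K/n}$, (14) gives $\liminf\mathcal R_K\ge\{I_0(1-\epsilon/18)+4\pi^2/K\}^{-1}$. This exceeds $\nu^2/4$ for large $K$. □

### C.4 Lower bound in Theorem 4(b)

Take $\varsigma=n^{-1/4}$ and $\alpha=\rho^2+n^{-1/2}$. For large $n$, $\alpha\le1/2$ and $\omega^2=1-\alpha\ge1/2$. Let $k=\lceil(2+\epsilon)n\rceil+3$, where $\epsilon\in(0,1)$ satisfies $2+\epsilon<\liminf p/n$. We bound the posterior overlap by a second moment argument, in the spirit of Banks et al. (2018) and Mondelli and Montanari (2019).

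Let $Q$ be the law under which the responses keep their marginal distribution and are independent of the design. Let $\Lambda_w$ be the likelihood ratio with respect to $Q$, and put $\bar\Lambda=\int\Lambda_w\,dw$.

For one observation, the likelihood ratio is an even function of $t$. Its coefficient on the normalized Hermite polynomial $H_j$ is $\mathbb E\{H_j(t)\mid Y\}$, which vanishes for odd $j$ and has second moment at most one. Standard normal variables with correlation $c$ satisfy $\mathbb E\{H_j(t)H_l(t')\}=c^j1\{j=l\}$. Summing over even $j$ gives

$$\mathbb E_Q(\Lambda_w\Lambda_{w'})\le(1-c^2)^{-n},\qquad c=\alpha+(1-\alpha)r,\qquad r=w^\top w'.$$

For $\alpha\le r<1$,

$$\frac{1-c^2}{1-r^2}=(1-\alpha)\Big(1+\alpha\frac{1-r}{1+r}\Big)\ge\max\{\tfrac12,\ 1-3\alpha r\}\ge e^{-6\alpha r}.$$

Let $\Gamma_y=\iint1\{w^\top w'>y\}\Lambda_w\Lambda_{w'}\,dw\,dw'$. Since $\Gamma_y\le\bar\Lambda^2$, the posterior overlap satisfies

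$$\mathbb P(w^\top w'>y)=\mathbb E_Q(\Gamma_y/\bar\Lambda)\le(\mathbb E_Q\Gamma_y)^{1/2}.$$

For two independent uniform vectors, the density of $r$ is at most $C\sqrt k(1-r^2)^{(k-3)/2}$. Therefore, for $24\alpha/\epsilon\le y\le1$,

$$\mathbb E_Q\Gamma_y\le C\sqrt n\int_y^1e^{-\epsilon nr^2/2+6n\alpha r}\,dr\le C\sqrt n\int_y^\infty e^{-\epsilon nr^2/4}\,dr\le C'e^{-\epsilon ny^2/4}.$$

Integration over $y$ gives $\mathbb E(w^\top w')\le C(\alpha+n^{-1/2})\le2C\alpha$.

Outside an exponentially unlikely event, the smallest singular value of $\mathbf G$ is at least $0.3\sqrt n$. Lemma 6 then gives

$$J\le Cn^{-1}\mathbb E\|\mathbf G^\top\bar S\|^2+o(1)\le C'n\alpha.$$

Taking $L=(n\alpha)^{-1/2}\le\varsigma$ in (14) bounds $\mathcal R_\infty$ below by a positive constant times $1/\alpha$, which matches Section C.1. □
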